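# AN ELEMENTARY PROOF OF ZLOBEC'S TWO CHARACTERIZATIONS OF PARETO MINIMA

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Zlobec's multi-Lagrangian and single-Lagrangian characterizations of Pareto minima for finitely many convex differentiable criteria on $R^n$. No constraint qualification is assumed. The multipliers for both characterizations come from one induction, in which each multiplier is an infimum of ratios. The proof uses no separation theorem, theorem of the alternative or compactness argument, and it does not need the convexity of the cones of directions of constancy.

*Key words:* Pareto minimum, restricted Lagrangian, directions of constancy, convex functions, elementary proof.

## 1. INTRODUCTION

Let $\Phi^k$, $k\in P=\{1,\ldots,m\}$, be real functions on $R^n$. We call $x^*$ a *Pareto minimum* when the inequalities

$$\Phi^k(x)\le\Phi^k(x^*),\qquad k\in P,$$

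can hold together only if all of them are equalities. For convex criteria, Ben-Israel, Ben-Tal and Charnes [3] gave necessary and sufficient conditions. Zlobec [8, Theorems 2.1 and 3.1] then found two characterizations of Lagrangian type for convex differentiable criteria; see [7] for a later saddle-point characterization. He derives the first from the optimality theory of Ben-Israel, Ben-Tal and Zlobec [4], and the second from a theorem of the alternative over a convex cone. Here we prove both in full, under the same theorem numbers, using only convex combinations of two points.

The method is to move constraints into the objective one at a time. Its ingredients are classical. A constant is chosen as an infimum of ratios in the one-dimensional step of the Hahn–Banach theorem, and terms of opposite sign are paired in Fourier–Motzkin elimination. The closest earlier argument known to us is that of Basu, Martin and Ryan [2, Theorem 5.2], who prove Slater's duality theorem by semi-infinite Fourier–Motzkin elimination. Other proofs that avoid separation include Bartl's inductive proof of Farkas' lemma [1] and the proof of the Karush–Kuhn–Tucker theorem in [5].

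Our observation is that the definition of Zlobec's index sets supplies exactly the point that each step of such an induction needs, and that one such point also settles the converse in the single-Lagrangian theorem. None of the cited results is used in the proofs.

## 2. THE MULTI-LAGRANGIAN CHARACTERIZATION

Let the criteria be convex and differentiable, and fix $x^*\in R^n$. We use the notation of [8], omitting the argument $x^*$:

$$P^r=P\setminus\{r\},\qquad F^r=\{x:\Phi^k(x)\le\Phi^k(x^*),\ k\in P^r\},$$

$$P^r_==\{k\in P^r:\Phi^k(x)=\Phi^k(x^*)\text{ for all }x\in F^r\},\qquad P_==\bigcup_{r\in P}P^r_=,$$

$$D_k=\{d:\Phi^k(x^*+\alpha d)=\Phi^k(x^*)\text{ for all sufficiently small }\alpha\ge0\}.$$

The polar of a set $M$ is $M^+=\{u:u^{\mathsf T}d\ge0\text{ for all }d\in M\}$. For $I\subseteq P$ put

$$C(I)=\{x:\Phi^k(x)\le\Phi^k(x^*),\ k\in I\},\qquad D(I)=\bigcap_{k\in I}D_k,$$

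with $C(\emptyset)=D(\emptyset)=R^n$, and let $F=C(P)$. Each $C(I)$ is convex and contains $x^*$.

Replacing $\Phi^k(x)$ by $\Phi^k(x^*+x)-\Phi^k(x^*)$, **we assume in the lemma and in all proofs that $x^*=0$ and $\Phi^k(0)=0$ for every $k$.** We record three immediate facts. First, by the definition of $P^r_=$,

$$j\in P^r\setminus P^r_=\ \Longrightarrow\ \Phi^j(z)<0\text{ for some }z\in F^r. \tag{2.1}$$

Second, if $x\in F$, then the segment from $0$ to $x$ lies in every $F^r$, so every $\Phi^k$ with $k\in P_=$ vanishes on it. In particular,

$$F\subseteq D(P_=). \tag{2.2}$$

Third, a convex differentiable $L$ with $L(0)=0$ satisfies $L(\alpha x)\le\alpha L(x)$ for $0<\alpha\le1$, so

$$\nabla L(0)^{\mathsf T}x=\lim_{\alpha\downarrow0}\frac{L(\alpha x)}{\alpha}\le L(x). \tag{2.3}$$

**2.1. Theorem** (Zlobec). *For convex differentiable criteria on $R^n$, a point $x^*$ is a Pareto minimum if and only if for each $r\in P$ there are $\lambda_k\ge0$, $k\in P^r\setminus P^r_=$, with*

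$$\nabla\Phi^r(x^*)+\sum_{k\in P^r\setminus P^r_=}\lambda_k\nabla\Phi^k(x^*)\in D(P^r_=)^+. \tag{2.4}$$

The following lemma constructs the multipliers, both here and in Section 3.

**2.2. Lemma.** *Under the above assumptions, let $0$ be a Pareto minimum, let $r\in P$, and let $P^r_=\subseteq I\subseteq P^r$. Then there are $\lambda_k\ge0$, $k\in P^r\setminus I$, such that*

$$L=\Phi^r+\sum_{k\in P^r\setminus I}\lambda_k\Phi^k$$

*is nonnegative on $C(I)$. Any such $L$ satisfies $\nabla L(0)\in D(I)^+$.*

*Proof.* We use downward induction on $I$. For $I=P^r$, Pareto minimality gives $\Phi^r\ge0$ on $C(I)$.

Otherwise, choose $j\in P^r\setminus I$, write $g=\Phi^j$, and let $f$ be the convex function already constructed for $I\cup\{j\}$. Thus $f\ge0$ at every point of $C(I)$ where $g\le0$. Define

$$\lambda_j=\inf\left\{\frac{f(z)}{-g(z)}:\ z\in C(I),\ g(z)<0\right\}. \tag{2.5}$$

The set is nonempty by (2.1), since $F^r\subseteq C(I)$, and its members are nonnegative. Hence $0\le\lambda_j<\infty$.

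We claim that $f(x)+\lambda_jg(x)\ge0$ for every $x\in C(I)$. If $g(x)<0$, this follows from (2.5). If $g(x)=0$, it is the induction hypothesis. If $g(x)>0$, take any $z$ occurring in (2.5), and put $a=-g(z)$ and $b=g(x)$. By convexity, $w=(ax+bz)/(a+b)$ lies in $C(I)$ and has $g(w)\le0$. Therefore

$$0\le\frac{a+b}{a}\,f(w)\le f(x)+\frac{f(z)}{-g(z)}\,g(x).$$

Taking the infimum over $z$ proves the claim, and $L=f+\lambda_jg$ completes the induction.

Finally, if $d\in D(I)$, then $\alpha d\in C(I)$ for small $\alpha>0$. So $L(\alpha d)\ge0$, and the limit in (2.3) gives $\nabla L(0)^{\mathsf T}d\ge0$. ■

*Proof of Theorem 2.1.* Necessity is Lemma 2.2 with $I=P^r_=$.

Conversely, let $x\in F$ and $r\in P$, and form $L=\Phi^r+\sum\lambda_k\Phi^k$ with the multipliers in (2.4). By (2.2), $x\in D(P_=)\subseteq D(P^r_=)$. Hence (2.4) and (2.3) give

$$0\le\nabla L(0)^{\mathsf T}x\le L(x)\le\Phi^r(x).$$

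Thus no criterion is negative anywhere on $F$, and $0$ is a Pareto minimum. ■

## 3. THE SINGLE-LAGRANGIAN CHARACTERIZATION

We now turn to the main theorem, in which one relation replaces the $m$ relations (2.4). Its proof does not use Theorem 2.1.

**3.1. Theorem** (Zlobec). *For convex differentiable criteria on $R^n$, a point $x^*$ is a Pareto minimum if and only if either $P=P_=$, or there are $\lambda_k\ge0$, $k\in P\setminus P_=$, not all zero, with*

$$\sum_{k\in P\setminus P_=}\lambda_k\nabla\Phi^k(x^*)\in D(P_=)^+. \tag{3.1}$$

*Proof.* *Necessity.* If $P\ne P_=$, choose $r\in P\setminus P_=$. Then $P^r_=\subseteq P_=\subseteq P^r$, and Lemma 2.2 with $I=P_=$ gives (3.1) with $\lambda_r=1$.

*Sufficiency.* If $P=P_=$, every criterion vanishes on $F$, so $0$ is a Pareto minimum. Otherwise, form $L=\sum\lambda_k\Phi^k$ with the multipliers in (3.1), and choose $j\in P\setminus P_=$ with $\lambda_j>0$. By (2.2) and (2.3),

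$$0\le\nabla L(0)^{\mathsf T}x\le L(x)\le\lambda_j\Phi^j(x)\qquad\text{for all }x\in F. \tag{3.2}$$

Suppose that $\Phi^r(y)<0$ for some $y\in F$ and $r\in P$. Then $j\ne r$ by (3.2), so (2.1) provides $z\in F^r$ with $\Phi^j(z)<0$. For small $t>0$, the point $x=(1-t)y+tz$ lies in $F^r$ and satisfies

$$\Phi^r(x)\le(1-t)\Phi^r(y)+t\Phi^r(z)<0.$$

Hence $x\in F$. But $\Phi^j(x)\le t\Phi^j(z)<0$, contradicting (3.2). ■

## 4. COMPARISONS WITH EARLIER PROOFS

The proof of Theorem 3.1 in [8] is brief in print because it refers to standard arguments and to outside results. Written out, it requires four things.

1. From a point dominating $x^*$, one constructs a point of $F$ at which all criteria outside $P_=$ decrease simultaneously.
2. One shows that this nonlinear system is consistent exactly when a system of strict linear inequalities is consistent over $D(P_=)$.
3. One needs to know that $D(P_=)$ is a convex cone.
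4. One applies a theorem of the alternative to that cone, which need not be polyhedral or closed.

In the present proof, the first item shrinks to one convex combination, which decreases the single criterion $\Phi^j$. Of the second, only (2.2) and (2.3) remain. The third is not needed, and the fourth is replaced by the scalar formula (2.5) and its verification. The same formula yields Theorem 2.1, for which [8] invokes the general optimality theorem of [4].

The statement of Lemma 2.2 is a multiplier rule of a familiar kind, and we claim no novelty for it. It could also be obtained by averaging the points in (2.1) into a common Slater point and applying the theorem of Fan, Glicksberg and Hoffman [6], or Slater's theorem as proved in [2]. Those routes bring in a separation argument or the duality theory of semi-infinite linear programs. The induction above needs neither, and it needs no common Slater point. We know of no simpler published proof of the two theorems, although we have not been able to consult the text of [7].

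Since gradients enter only through (2.3), the argument proves somewhat more.

**4.1. Corollary.** *Theorems 2.1 and 3.1 hold for finitely many real-valued convex criteria on any real vector space, without differentiability, provided that each condition of the form $\nabla L(x^*)\in D(I)^+$ is read as*

$$L'(x^*;d)\ge0\qquad\text{for all }d\in D(I).$$

*Here $L$ is the corresponding combination of criteria and $L'$ is its one-sided directional derivative.*

*Proof.* For convex $L$ with $L(0)=0$, the quotient $L(\alpha x)/\alpha$ is nondecreasing in $\alpha>0$ and bounded below by $-L(-x)$. So (2.3) holds with $L'(0;x)$ in place of $\nabla L(0)^{\mathsf T}x$. With this substitution, the proofs are unchanged. ■

The final example shows formula (2.5) at work.

**4.2. Example.** Take the criteria of [8, Example 4.4] in their original coordinates:

$$\Phi^1(x)=(\max\{0,x\})^2,\qquad\Phi^2(x)=(x-1)^2.$$

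Every $x^*=s\in(0,1)$ is a Pareto minimum with $P_==\emptyset$. For $r=1$, formula (2.5) gives the infimum of the increase in the first criterion per unit of decrease in the second:

$$\lambda_2=\inf_{s<z<2-s}\frac{z^2-s^2}{(s-1)^2-(z-1)^2}=\inf_{s<z<2-s}\frac{z+s}{2-s-z}=\frac{s}{1-s}.$$

Then $\nabla\Phi^1(s)+\lambda_2\nabla\Phi^2(s)=2s+2\lambda_2(s-1)=0$, which is (3.1).

## References

[1] *D. Bartl:* A very short algebraic proof of the Farkas Lemma. Mathematical Methods of Operations Research 75 (2012), 101–104.

[2] *A. Basu, K. Martin, C. T. Ryan:* Projection: A unified approach to semi-infinite linear programs and duality in convex programming. Mathematics of Operations Research 40 (2015), 146–170. Theorem numbering as in arXiv:1304.3030.

[3] *A. Ben-Israel, A. Ben-Tal, A. Charnes:* Necessary and sufficient conditions for a Pareto optimum in convex programming. Econometrica 45 (1977), 811–820.

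[4] *A. Ben-Israel, A. Ben-Tal, S. Zlobec:* Optimality in Nonlinear Programming: A Feasible Directions Approach. Wiley-Interscience, New York, 1981.

[5] *O. A. Brezhneva, A. A. Tret'yakov, S. E. Wright:* A simple and elementary proof of the Karush–Kuhn–Tucker theorem for inequality-constrained optimization. Optimization Letters 3 (2009), 7–10.

[6] *K. Fan, I. Glicksberg, A. J. Hoffman:* Systems of inequalities involving convex functions. Proceedings of the American Mathematical Society 8 (1957), 617–622.

[7] *M. van Rooyen, X. Zhou, S. Zlobec:* A saddle-point characterization of Pareto optima. Mathematical Programming 67 (1994), 77–88.

[8] *S. Zlobec:* Two characterizations of Pareto minima in convex multicriteria optimization. Aplikace matematiky 29 (1984), 342–349.
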